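# The Exact Average Dwell Time of a Hovering Aerial Manipulator Under Announced Payload Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aerial manipulator that picks up and releases a payload is a switched system. A recent design certifies it through an average dwell time (ADT) that can be lowered at will by tuning gains. We determine how far such certificates can go when thrust is the only translational input. We study the nonlinear model near hover, with two regimes, known parameters and unlimited torques. The error must be at most $\Gamma\mu^{N_0}e^{-\lambda t}$ times its initial value, where $N_0$ is the chatter bound and $\mu>1$. Suppose that the payload lowers the center of mass by $L>0$, and that yaw and arm motions cannot offset the payload in two independent horizontal directions. Define $\bar\kappa(\mu)=k\sqrt{g/L}$ by $(k^4-1)\tanh(\pi k/2)=\mu^2$. If transitions are announced an arbitrarily short time ahead, with $\Gamma$ independent of that time, the infimal ADT over all controllers is zero for $\lambda<\bar\kappa(1)$, equals $\ln\mu/(\bar\kappa(\mu)-\lambda)$ for $\bar\kappa(1)<\lambda<\bar\kappa(\mu)$, and is infinite for $\lambda\ge\bar\kappa(\mu)$. The lower bound holds for every impact law. Without announcement it is tight up to a factor $3.11$ in time scale. If $L=0$, or if both horizontal directions are available, the infimal ADT is zero at every rate.

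**Index Terms:** Aerial manipulator, Average dwell time, Performance limits, Switching control.

## I. Introduction

In a pick-and-place task, an aerial manipulator alternates between a loaded and an unloaded regime. Yadav et al. [1] model this as a switched Euler–Lagrange system. Their adaptive controller comes with the ADT threshold $\ln\mu/\kappa$, where $\mu$ bounds the growth of a Lyapunov function at a transition and $\kappa$ is its decay rate between transitions. Both numbers are determined by design gains. The formulas allow $\mu=1$ together with an arbitrarily large $\kappa$.

This suggests that the threshold belongs to the design and not to the vehicle. That is true if all generalized forces can be assigned, as in the stability analysis of [1]: with known parameters, computed torque then achieves any rate under any switching. The vehicle in [1], however, is a quadrotor, which accelerates sideways by tilting. Tilting displaces the center of mass of the inactive regime, and a transition turns that displacement into an error to be corrected. We compute the resulting limit.

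### A. Related Works and Motivation

The ADT estimate of Hespanha and Morse [2] is a sufficient condition. Della Rossa and Tanwani [3] prove a converse Lyapunov theorem for estimates of this form, and [4] computes ADT bounds numerically. These works concern systems whose vector fields are already fixed.

When feedback can be designed, controllable linear modes can be stabilized at any finite switching frequency [5], at the price of peaking [6]. For arbitrary switching in discrete time, [7] characterizes feedback stabilizability by convex conditions. Chitour and Sigalotti [8] show that the best decay rate of a persistently excited linear system can be finite. Preview of switching is studied for safety problems in [9]. None of these gives the optimal ADT of a mechanical system.

For rotorcraft, [10] derives payload stability bounds under PID control, and [11] gives a switched adaptive design for the actuated coordinates. The coupling that we exploit is that of slightly non-minimum phase aircraft [12]. The closest observation is due to Franchi [13, Sec. 3.6]. A constant error $\delta$ in the height of the regulated point leaves a linear loop with four nominal poles at $-\lambda$ stable exactly when $\lambda^2\delta/g>-4/5$. That bound concerns one controller and an unknown constant parameter. Our bound concerns every controller and a known parameter that switches.

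### B. Contributions of This Study

All results are local at hover and concern two regimes.

- We prove that above the rate $1.196\ldots\sqrt{g/L}$, the overshoot of every controller grows exponentially in the chatter bound, unless the arm can compensate the shift or the notice is long enough. Arbitrary impacts and a small additive residual do not remove the bound.
- For transitions announced arbitrarily shortly ahead, we construct matching controllers. This gives the optimal ADT in closed form at every rate but the critical one. To our knowledge, it is the first exact ADT over all controllers for an aerial robot.
- For unannounced transitions, we determine the optimal ADT up to a factor $3.11$ in time scale.
- We give a necessary and sufficient geometric condition for these limits to be present.

## II. System Dynamics and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $e_3$ for the upward unit vector, $g$ for the gravitational acceleration, and $\Pi:\mathbb R^3\to\mathbb R^2$ for the horizontal projection. When $i\in\{1,2\}$ is a regime, $j$ is the other one. We set $\varsigma_1=1$ and $\varsigma_2=-1$.

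### A. Switched Model with Thrust Actuation

As in [1], the configuration $\chi=(p,q,\alpha)$ consists of the vehicle position, the Euler angles $q=(\phi,\theta,\psi)$ with $Z$-$Y$-$X$ rotation matrix $R(q)$, and $n\ge0$ joint angles. The disturbance-free rigid-body dynamics are

$$M_\sigma\ddot\chi+C_\sigma\dot\chi+g_\sigma=(uRe_3,\ \tau_q,\ \tau_\alpha),\qquad u\ge0. \tag{1}$$

Inputs are locally integrable and otherwise unrestricted. Unless stated otherwise, $\chi$ and $\dot\chi$ are continuous at transitions, as in [1]. The reference is a hover $\chi_d=(p_d,0,\alpha_d)$, and the error is $\xi=(\chi-\chi_d,\dot\chi)$.

In regime $i$ the mass is $m_i$ and the center of mass is $c_i(\chi)=p+R(q)r_i(\alpha)$, with $r_i$ smooth. The first three rows of (1) are Newton's law. Since $M_\sigma>0$, the torques can assign the remaining accelerations. With $w=(q,\alpha-\alpha_d)$, system (1) is therefore equivalent near hover to

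$$\ddot c_\sigma=(g+v_0)Re_3-ge_3,\qquad \ddot w=v,\qquad v_0\ge-g, \tag{2}$$

between transitions, with inputs $v_0$ and $v$.

### B. Shift of the Center of Mass

Let $r=r_1-r_2$, and define

$$L=e_3^\top r(\alpha_d),\qquad G=\Pi\Big[\,e_3\times r(\alpha_d),\ \ \tfrac{\partial r}{\partial\alpha}(\alpha_d)\Big]\in\mathbb R^{2\times(n+1)}.$$

Label the regimes so that $L\ge0$. Split $w$ into the tilt $\eta=(\theta,-\phi)$ and the remaining angles $\beta=(\psi,\alpha-\alpha_d)$. Expanding $R(q)$ gives

$$\Pi Re_3=\eta+O(\|w\|^2),\qquad \Pi\big(c_1-c_2-r(\alpha_d)\big)=L\eta+G\beta+O(\|w\|^2). \tag{3}$$

**Assumption 1.** $L>0$ and $\operatorname{rank}G\le1$. We then write $\omega=\sqrt{g/L}$.

*Remark 1 (Examples).* Assumption 1 holds for a payload carried below the vehicle by a locked arm. It also holds for any arm that moves in a vertical body plane and holds the payload directly below the unloaded center of mass.

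### C. Switching Signals and Controllers

Let $\mathcal S(\vartheta,N_0)$, with $N_0\ge1$, be the set of right-continuous piecewise constant signals $\sigma$ that switch at most $N_0+(T_2-T_1)/\vartheta$ times in every interval $[T_1,T_2)$.

**Definition 1.** A *controller with notice $h\ge0$* assigns a solution of (2) to each initial error with $\|\xi(0)\|\le\rho$ and each $\sigma\in\mathcal S(\vartheta,N_0)$. The solution on $[0,t]$ must depend only on $\xi(0)$ and on the restriction of $\sigma$ to $[0,t+h]$.

This includes every well-posed feedback law, whether adaptive, discontinuous or dynamic. The controller may know all parameters. A positive notice is natural when the gripper reports its commands to the flight controller.

The Lyapunov argument of [1], [2] produces estimates of the form

$$\|\xi(t)\|\le\Gamma\mu^{N_0}e^{-\lambda t}\|\xi(0)\|\quad\text{for all } t\ge0,\ \sigma\in\mathcal S(\vartheta,N_0),\ \|\xi(0)\|\le\rho, \tag{4}$$

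possibly with an additive residual. Here $\mu$ and $\lambda$ refer to the norm of the error, not its square.

**Definition 2.** Let $\lambda>0$ and $\mu>1$. The ADT $\vartheta$ is *attainable with announcement* if there is $\Gamma$ such that, for every $N_0\ge1$ and $h>0$, some controller with notice $h$ and some $\rho>0$ satisfy (4). It is *attainable without announcement* if the same holds with $h=0$. The infima of the attainable values are $\vartheta_a(\lambda,\mu)\le\vartheta_u(\lambda,\mu)$, with $\inf\emptyset=\infty$.

*Control Problem:* Determine $\vartheta_a$ and $\vartheta_u$.

## III. The Optimal Average Dwell Time

The function

$$F(k)=\sqrt{(k^4-1)\tanh(\pi k/2)},\qquad k\ge1,$$

increases strictly from $0$ to $\infty$. Define

$$\bar\kappa(\mu)=\omega F^{-1}(\mu),\qquad \underline\kappa(\mu)=\frac\omega2\sqrt{(\sqrt2-1)(\mu+1/\mu)}.$$

### A. A Bound for All Controllers

**Theorem 1.** *Let Assumption 1 hold, and let $\mu>1$, $\vartheta>0$ and $\lambda$ satisfy*

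$$\lambda>\bar\kappa(1),\qquad \lambda+\frac{\ln\mu}{\vartheta}>\bar\kappa(\mu). \tag{5}$$

*There is $\Gamma_0>0$ with the following property. For every $N_0\ge1$ and $\rho>0$, there are $b>0$ and an initial state at rest with $0<\|\xi(0)\|\le\rho$ such that every controller with notice $h\le\Gamma_0\mu^{-N_0}$ has*

$$\|\xi(t)\|>\Gamma_0\mu^{N_0}e^{-\lambda t}\|\xi(0)\|+b \tag{6}$$

*for some $\sigma\in\mathcal S(\vartheta,N_0)$ and some $t\ge0$. This remains true if $\dot\chi$ may jump arbitrarily at transitions, even by amounts that the controller chooses.*

*Proof:* See Appendix A and B.

*Remark 2 (Origin of $F$).* Let $Y_i$ be the displacement of $c_i$ in a horizontal direction that the arm cannot compensate. To first order, regime 1 gives $\ddot Y_1=\omega^2(Y_1-Y_2)$, an inverted pendulum driven by $Y_2$. Regime 2 gives $\ddot Y_2=\omega^2(Y_1-Y_2)$, a hanging pendulum driven by $Y_1$. Removing the active error at rate $k\omega$ forces an excursion of the inactive one. The number $F(k)$ is the geometric mean of the two smallest possible amplifications.

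### B. The Exact Value for Announced Transitions

**Theorem 2.** *Under Assumption 1, for $\mu>1$ and $\lambda>0$ with $\lambda\ne\bar\kappa(1)$,*

$$\vartheta_a(\lambda,\mu)=\begin{cases}0,&\lambda<\bar\kappa(1),\\[1mm] \dfrac{\ln\mu}{\bar\kappa(\mu)-\lambda},&\bar\kappa(1)<\lambda<\bar\kappa(\mu),\\[3mm] \infty,&\lambda\ge\bar\kappa(\mu).\end{cases}$$

*Proof:* See Appendix C and D.

Above the critical rate, the Hespanha–Morse formula is thus optimal among all controllers, but $\kappa$ is dictated by $\mu$ and the geometry. The optimal ADT jumps from zero to a positive value at the critical rate. It is important that $\Gamma$ does not depend on $h$. For a fixed positive notice, Theorem 1 covers only chatter bounds with $\mu^{N_0}\le\Gamma_0/h$.

### C. Unannounced Transitions

**Theorem 3.** *Under Assumption 1, let $\mu>1$. Then $\vartheta_u(\lambda,\mu)=0$ for $0<\lambda<\underline\kappa(1)$, and $\vartheta_u(\lambda,\mu)\le\ln\mu/(\underline\kappa(\mu)-\lambda)$ for $0<\lambda<\underline\kappa(\mu)$. For every $\lambda>0$,*

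$$\vartheta_a(\lambda,\mu)\le\vartheta_u(\lambda,\mu)\le3.11\,\vartheta_a(3.11\lambda,\mu). \tag{7}$$

*Proof:* See Appendix E.

### D. Removing the Limit with the Arm

**Theorem 4.** *If $L=0$ or $\operatorname{rank}G=2$, then $\vartheta_a(\lambda,\mu)=\vartheta_u(\lambda,\mu)=0$ for all $\lambda>0$ and $\mu>1$.*

*Proof:* See Appendix F.

*Remark 3 (Modular designs).* When $L>0$, Theorem 4 moves yaw and arm away from their references to cancel the effect of tilting. Consider instead only controllers that keep $\beta\equiv0$ whenever $\beta(0)=\dot\beta(0)=0$. This is the ideal behavior of separate yaw and arm loops. Within this class, Theorems 1–3 hold for every $G$ as soon as $L>0$. Indeed, the lower bound uses the rank condition only to eliminate $G\beta$, and the controllers of Theorems 2 and 3 belong to the class and do not use the rank condition.

## IV. Numerical Values and Analysis

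Table I evaluates the formulas. Its last row is the height of the jump of $\omega\vartheta_a$ at the critical rate.

**Table I: Normalized limits**

| $\mu$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $\bar\kappa(\mu)/\omega$ | 1.196 | 1.501 | 2.259 | 3.170 |
| $\underline\kappa(\mu)/\omega$ | 0.455 | 0.509 | 0.734 | 1.023 |
| $\omega\ln\mu/(\bar\kappa(\mu)-\bar\kappa(1))$ | – | 2.28 | 1.51 | 1.17 |

The experiments of [1] use a 3 kg vehicle and payloads up to 0.5 kg. Suppose that the largest one is held 0.35 m below the unloaded center of mass. Then $L=0.05$ m, $\underline\kappa(1)\approx6.4\ \mathrm s^{-1}$ and $\bar\kappa(1)\approx16.8\ \mathrm s^{-1}$. The value $\kappa=0.2$ used in [1] is far below both, so our bounds do not conflict with those experiments.

The limit is more restrictive for heavy payloads on long arms. For a payload as heavy as the vehicle, held 1 m below it by a locked arm, $L=0.5$ m. With $\mu=2$, the value of $\vartheta_a$ is zero at $\lambda=5\ \mathrm s^{-1}$, $0.60$ s at $\lambda=5.5\ \mathrm s^{-1}$, and $4.7$ s at $\lambda=6.5\ \mathrm s^{-1}$. No ADT suffices at $\lambda=6.7\ \mathrm s^{-1}$.

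## V. Conclusion

Under Assumption 1, thrust actuation ties the decay rate of a hovering aerial manipulator to its overshoot per transition. For announced transitions we found this relation, and the resulting ADT, exactly. The matching controllers use known parameters and large torques, and serve to prove sharpness. The exact value of $\vartheta_u$, and the value of $\vartheta_a$ at the critical rate, remain open.

## VI. Appendix: Proofs

In Appendix A, B, D and E we choose the unit of time so that $\omega=1$, that is, $g=L$. This affects only the constants $\Gamma$, $\Gamma_0$, $b$ and $\rho$. Let $H_1=\sinh$ and $H_2=\sin$, so that $\ddot H_i=\varsigma_iH_i$. For $k>1$, put $\Lambda_i(k)=\int_0^\infty|H_i(s)|e^{-ks}ds$. Direct integration gives

$$\Lambda_1(k)=\frac1{k^2-1},\qquad \Lambda_2(k)=\frac{\coth(\pi k/2)}{k^2+1},\qquad \sqrt{\Lambda_1(k)\Lambda_2(k)}=\frac1{F(k)}. \tag{8}$$

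### A. Behavior Between Switching Instants

Choose a unit vector $\nu\in\mathbb R^2$ with $\nu^\top G=0$. Define

$$Y_i=\nu^\top\Pi\big(c_i(\chi)-c_i(\chi_d)\big),\qquad Z_i=e_3^\top c_i(\chi).$$

Fix $C_0\ge1$ such that $|Y_i|,|\dot Y_i|,|\dot Z_i|\le C_0\|\xi\|$ whenever $\|\xi\|\le1$.

Suppose that regime $i$ is active and $\xi$ is small. Put $f=1+\ddot Z_i/g$. By (2), $f=(1+v_0/g)\,e_3^\top Re_3\ge0$ and $\ddot Y_i=fg\,\nu^\top\Pi Re_3/(e_3^\top Re_3)$. By (3) and $g=L$,

$$\ddot Y_i=f\,\big[\varsigma_i(Y_i-Y_j)+O(\|\xi\|^2)\big]. \tag{9}$$

The thrust factor $f$ need not be close to $1$ pointwise. The next lemma shows that this does not help the controller.

**Lemma 1.** *Given $\lambda>1$, $K\ge1$ and $\delta>0$, there are $T,\varepsilon_0>0$ with the following property. Let $W:[0,\infty)\to[0,K]$ be $K$-Lipschitz and let $0<\varepsilon\le\varepsilon_0$. If a solution in regime $i$ satisfies*

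$$\|\xi(s)\|\le K\varepsilon e^{-\lambda s},\qquad |Y_j(s)|\le\varepsilon W(s)\qquad(0\le s\le T),$$

*then $|Y_i(0)|\le\varepsilon\big(\int_0^\infty|H_i|W\,ds+\delta\big)$.*

*Proof:* Two integrations by parts give

$$Y_i(0)=\int_0^TH_i(\ddot Y_i-\varsigma_iY_i)\,ds-(H_i\dot Y_i-\dot H_iY_i)(T).$$

The last term is at most $2C_0K\varepsilon e^{-(\lambda-1)T}$ in modulus. Fix $T$ so that this is at most $\varepsilon\delta/2$. Implied constants below depend only on $K$, $T$ and the model. By (9),

$$\ddot Y_i-\varsigma_iY_i=-\varsigma_ifY_j+\varsigma_i(f-1)Y_i+f\,O(\varepsilon^2).$$

For a Lipschitz function $\varphi$ on $[0,T]$,

$$\int_0^T(f-1)\varphi\,ds=\frac1g\Big([\dot Z_i\varphi]_0^T-\int_0^T\dot Z_i\dot\varphi\,ds\Big)=O(\varepsilon)\big(\|\varphi\|_\infty+\|\dot\varphi\|_\infty\big).$$

We apply this three times.

- With $\varphi=|H_i|W$, and using $f\ge0$, we get $\int_0^T|H_ifY_j|\le\varepsilon\int_0^T|H_i|W+O(\varepsilon^2)$.
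- With $\varphi=H_iY_i$, we get $\int_0^TH_i(f-1)Y_i=O(\varepsilon^2)$.
- With $\varphi=|H_i|$, we get $\int_0^T|H_i|f=O(1)$.

For small $\varepsilon_0$, the quadratic terms total at most $\varepsilon\delta/2$. ∎

### B. Choice of the Switching Instants: Proof of Theorem 1

*Step 1: A potential.* We track the used part of the chatter bound with a counter $x\ge0$, a variant of the timer in [14]. Waiting for a time $s$ and then switching changes it to

$$x^+(s)=1+\max\{x-s/\vartheta,\,0\}.$$

Put $\kappa=\lambda+\ln\mu/\vartheta$. By (5), $F(\kappa)>\mu$ and $F(\lambda)>1$. Fix $\gamma>1$ with $\gamma^{-3}>\max\{\mu/F(\kappa),1/F(\lambda)\}$. For constants $D_1,D_2>0$, define

$$\Psi_i(x)=D_1\Big(\sqrt{\Lambda_i(\kappa)}\,\mu^x+D_2\sqrt{\Lambda_i(\lambda)}\Big),\qquad W_{i,x}(s)=e^{-\lambda s}\Psi_j(x^+(s)).$$

Since $\mu^{x^+(s)}\le\mu^{x+1}e^{-(\kappa-\lambda)s}+\mu$, formula (8) gives

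$$\frac1{D_1}\int_0^\infty|H_i|W_{i,x}\le\frac{\mu}{F(\kappa)}\sqrt{\Lambda_i(\kappa)}\,\mu^x+\frac{D_2}{F(\lambda)}\sqrt{\Lambda_i(\lambda)}+\mu\sqrt{\Lambda_j(\kappa)}\,\Lambda_i(\lambda).$$

Take $D_2$ large enough to absorb the last term, and take $D_1$ large. Then, for both $i$ and all $x\ge0$,

$$\int_0^\infty|H_i|W_{i,x}\,ds\le\gamma^{-3}\Psi_i(x),\qquad \Psi_i(x)\ge\mu^x. \tag{10}$$

Set $\Gamma_0=\min\{1,\ \gamma^2-\gamma,\ 1/(2C_0\Psi_1(0))\}$.

*Step 2: The initial state.* Given $N_0$ and $\rho$, choose an integer $k^*$ with $\gamma^{k^*}>\mu^{N_0}$. Choose $K\ge\mu^{N_0}$ bounding the functions $\gamma^2W_{i,x}$ and their Lipschitz constants for $0\le x\le N_0$. Lemma 1 with $\delta=(1-1/\gamma)/2$ provides $T$ and $\varepsilon_0$. Fix $\varepsilon>0$ with

$$\varepsilon\gamma^{k^*}\le\min\{\varepsilon_0,1\},\qquad \varepsilon\Psi_1(0)\le\rho.$$

Start in regime 1, at rest, with $\chi_d$ translated horizontally by $\varepsilon\Psi_1(0)\nu$. Put $T^*=k^*(T+1)$ and $b=\varepsilon\mu^{N_0}e^{-\lambda T^*}/(2C_0)$.

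Suppose that a controller with notice $h\le\Gamma_0\mu^{-N_0}$ never satisfies (6). Then, for every $\sigma\in\mathcal S(\vartheta,N_0)$,

$$C_0\|\xi(t)\|\le\varepsilon\mu^{N_0}e^{-\lambda t},\qquad 0\le t\le T^*. \tag{11}$$

*Step 3: Induction.* For $k=0,\dots,k^*$ we construct counters $x_k\le N_0$ and signals $\sigma_k\in\mathcal S(\vartheta,N_0)$ with exactly $k$ switches $t_1<\dots<t_k\le k(T+1)$. If $i$ is the final regime of $\sigma_k$, its solution will satisfy

$$|Y_i(t_k)|\ge\varepsilon_k\Psi_i(x_k),\qquad \varepsilon_k=\varepsilon\gamma^ke^{-\lambda t_k}. \tag{12}$$

This holds for $\sigma_0\equiv1$ with $t_0=x_0=0$.

Assume (12) for some $k<k^*$. By (11), $\|\xi(t_k+s)\|\le K\varepsilon_ke^{-\lambda s}$ on $[0,T]$. If $|Y_j(t_k+s)|\le\gamma^2\varepsilon_kW_{i,x_k}(s)$ throughout this interval, then Lemma 1 and (10) would give

$$|Y_i(t_k)|\le\varepsilon_k\big(\gamma^{-1}\Psi_i(x_k)+\delta\big)<\varepsilon_k\Psi_i(x_k),$$

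contrary to (12). By continuity, there is therefore $s\in(0,T]$ such that

$$|Y_j(t_k+s)|>\gamma^2\varepsilon_ke^{-\lambda s}\Psi_j(x_{k+1}),\qquad x_{k+1}:=x_k^+(s). \tag{13}$$

Comparing (13) with (11) and using $\Psi_j(x)\ge\mu^x$ shows that $x_{k+1}<N_0$.

Obtain $\sigma_{k+1}$ by adding a switch at $t_{k+1}=t_k+s+h$. The counters satisfy $x_l\ge1$ and $x_l\ge x_{l-1}+1-(t_l-t_{l-1})/\vartheta$ for $l\ge1$. Hence, for $1\le l\le m\le k+1$,

$$m-l+1\le x_m+(t_m-t_l)/\vartheta\le N_0+(t_m-t_l)/\vartheta.$$

Thus $\sigma_{k+1}\in\mathcal S(\vartheta,N_0)$.

By Definition 1 and continuity of $\chi$, the configurations for $\sigma_k$ and $\sigma_{k+1}$ agree up to time $t_k+s$. By (11), during the following time $h$ the value of $Y_j$ changes by at most

$$h\mu^{N_0}\varepsilon_ke^{-\lambda s}\le(\gamma^2-\gamma)\varepsilon_ke^{-\lambda s}.$$

Together with (13) and $\Psi_j\ge1$, this proves (12) for $k+1$.

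At $k=k^*$, inequality (12) contradicts (11). The argument used only continuity of $\chi$ and the dynamics between transitions, so velocity jumps are allowed. ∎

### C. From Linear Plans to Controllers

Let $E_i$ be the Jacobian of $R(q)r_i(\alpha)$ with respect to $w$ at hover. The linearization of (2) is

$$\ddot p=(g\eta,v_0)-E_\sigma v,\qquad \ddot w=v. \tag{14}$$

It has the form $\dot\xi=A_0\xi+B_0v_0+B_\sigma v$, with $A_0$ independent of $\sigma$. Let $N(t)$ count the switches in $(0,t]$.

A *$(\mu,\kappa)$-plan* assigns a solution of (14) causally to each $\xi(0)$ and $\sigma$. At each switching instant, $v$ may contain two impulses. The first acts through the input matrix of the old regime, and the second through that of the new one. We require a constant $C$ such that the state, the non-impulsive input, and the impulses at time $t$ are all bounded by

$$C\mu^{N(t)}e^{-\kappa t}\|\xi(0)\|. \tag{15}$$

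**Lemma 2.** *If a $(\mu,\kappa)$-plan exists and $\lambda+\ln\mu/\vartheta<\kappa$, then $\vartheta$ is attainable with announcement. If the plan has no impulses, then $\vartheta$ is attainable without announcement.*

*Proof:* Put $\lambda'=\kappa-\ln\mu/\vartheta>\lambda$. On $\mathcal S(\vartheta,N_0)$, the bound (15) is at most $C\mu^{N_0}e^{-\lambda't}\|\xi(0)\|$.

Fix a horizon $T$. Let $t_1<\dots<t_m$ be the switches in $(0,T)$, so that $m\le N_0+T/\vartheta$. Put $t_0=0$ and $t_{m+1}=T$. For $0<h'\le\min\{h/2,1\}$, let $h_k=\min\{h',(t_{k+1}-t_k)/2\}$. Replace the two impulses at $t_k$ by constant pulses with the same integrals, on $[t_k-h_{k-1},t_k)$ and $[t_k,t_k+h_k)$ respectively. Keep the rest of the planned input as a function of time. The pulses are disjoint, act in the correct regimes, and can be computed with notice $h$.

Compare the new solution of (14) with the plan by variation of constants. Completed pulses contribute $O(h')\|\xi(0)\|$, with a constant depending on $T$ and $N_0$ but not on $\sigma$. At most one pulse is in progress at time $t$. It contributes at most a fixed multiple of its impulse, whose instant is within one time unit of $t$. Hence, for small $h'$, the new solution is bounded on $[0,T]$ by

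$$C_1\mu^{N_0}e^{-\lambda't}\|\xi(0)\|,$$

where $C_1$ is independent of $T$, $N_0$ and $h$. Moreover, $\sup|v_0|+\int_0^T\|v\|=O(\|\xi(0)\|)$ uniformly in $\sigma$. For a plan without impulses, the same bounds hold with no modification and no notice.

Apply this input to (2). For small $\rho$, the constraint $v_0\ge-g$ holds. The function $w$ is the same as in (14). The two expressions for $\ddot p$ differ by

$$O\big(\|w\|^2+\|\dot w\|^2+\|w\|\,\|v\|+\|w\|\,|v_0|\big),$$

whose integral over $[0,T]$ is $O(\|\xi(0)\|^2)$ uniformly in $\sigma$. For small $\rho$, the nonlinear solution is therefore bounded on $[0,T]$ by $2C_1\mu^{N_0}e^{-\lambda't}\|\xi(0)\|$.

Choose $T$ so that $2C_1\mu^{N_0}e^{-\lambda'T}\le e^{-\lambda T}$, and restart from the current state at $T,2T,\dots$. Shifted signals remain in $\mathcal S(\vartheta,N_0)$, so (4) holds with $\Gamma=2C_1$. ∎

*Reduction to the tilt channels.* Write $(y,z)=p-p_d+E_\sigma w$, with $y\in\mathbb R^2$. Between switches, (14) becomes

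$$\ddot y=g\eta,\qquad \ddot z=v_0,\qquad \ddot\eta=v_\eta,\qquad \ddot\beta=v_\beta.$$

On entering regime $i$,

$$y^+=y^-+\varsigma_i(L\eta+G\beta),\qquad z^+=z^-+\varsigma_ie_3^\top(E_1-E_2)w. \tag{16}$$

The velocities obey the same rule, evaluated between the two impulses. An impulse itself changes $\dot w$ but not $(\dot y,\dot z)$.

Control $\beta$ and $z$ by proportional-derivative laws with double poles at $-\kappa-1$. Then $(\beta,\dot\beta)=O(e^{-\kappa t}\|\xi(0)\|)$. Suppose that $w$, $\dot w$ and the impulses satisfy (15). By superposition of the jumps in (16),

$$\|(z,\dot z)(t)\|\le C'\sum_{k=0}^{N(t)}\mu^ke^{-\kappa t}\|\xi(0)\|,$$

which has the form (15) because $\mu>1$.

It remains to treat each scalar component of $(y,\eta)$, whose jumps are perturbed by $O(e^{-\kappa t_k}\|\xi(0)\|)$ through $G\beta$. These perturbations are harmless for $\mu>1$, because

$$a_{k+1}\le\mu a_k+a'\ \text{ for all }k\ge1\quad\Longrightarrow\quad a_k\le\mu^k\Big(a_1+\frac{a'}{\mu-1}\Big) \tag{17}$$

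for nonnegative numbers $a_k$ and $a'$.

### D. Proof of Theorem 2

*Lower bound.* Suppose that (5) holds. It still holds with some $\mu'>\mu$. Given $\Gamma$, apply Theorem 1 to $\mu'$ and choose $N_0$ with $\Gamma_0(\mu')^{N_0}\ge\Gamma\mu^{N_0}$. Then (4) fails for all sufficiently small $h$, whatever $\rho$ is. This gives the lower bounds in the second and third cases.

*Upper bound.* We construct a $(\mu,\kappa)$-plan whenever $1\le F(\kappa)<\mu$. For one scalar component of $(y,\eta)$, define $Y=(Y_1,Y_2)$ by $Y_\sigma=y$ and $Y_1-Y_2=L\eta$. In regime $i$,

$$\ddot Y_i=\varsigma_i(Y_i-Y_j), \tag{18}$$

and $\ddot Y_j$ is freely assigned by $v_\eta$. By (16), $Y$ and $\dot Y$ are continuous at switches, apart from impulses and the perturbation from $G\beta$. Put

$$\ell_i=\sqrt{\Lambda_i(\kappa)},\qquad \|Y\|_*=\max\{|Y_1|/\ell_1,\ |Y_2|/\ell_2\}.$$

We claim that if $\|Y^0\|_*\le1$, then (18) has a smooth solution on $[0,\infty)$, vanishing for large $t$, with

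$$Y(0)=Y^0,\qquad \|Y(t)\|_*\le\mu e^{-\kappa t}.$$

To see this, take any smooth $Y_j$ that vanishes for large $t$ and satisfies $Y_j(0)=Y_j^0$ and $|Y_j(t)|\le\mu\ell_je^{-\kappa t}$. Then

$$Y_i(t)=-\varsigma_i\int_0^\infty H_i(s)Y_j(t+s)\,ds$$

solves (18). By (8),

$$|Y_i(t)|\le\frac{\mu}{F(\kappa)}\ell_ie^{-\kappa t}\le\mu\ell_ie^{-\kappa t}.$$

The admissible functions $Y_j$ form a convex set, so the values of $Y_i(0)$ form an interval. Approximating $\pm\mu\ell_je^{-\kappa t}\operatorname{sgn}H_i(t)$ and using dominated convergence shows that its endpoints are $\pm\mu\ell_i/F(\kappa)$. Since $\mu>F(\kappa)$, the interval contains $Y_i^0$. This proves the claim.

Apply the claim to the two points $(\ell_1,\pm\ell_2)$ and extend linearly. Since

$$\|a(\ell_1,\ell_2)+a'(\ell_1,-\ell_2)\|_*=|a|+|a'|,$$

we obtain a smooth matrix function $P_i$, vanishing for large $t$, whose columns solve (18), with $P_i(0)=I$ and $\|P_i(t)\|_*\le\mu e^{-\kappa t}$.

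Before the first switch, use any linear feedback with poles to the left of $-\kappa$. On entering regime $i$ at $t_k$, follow $Y(t)=P_i(t-t_k)Y(t_k)$ until the next switch. This requires $\dot Y(t_k)=\dot P_i(0)Y(t_k)$, which the two impulses provide. The first sets $\dot Y_i$ while regime $i$ is still inactive, allowing for the known jump from $G\dot\beta$. The second sets $\dot Y_j$ once regime $j$ has become inactive.

The numbers $a_k=e^{\kappa t_k}\|Y(t_k)\|_*$ satisfy (17), with $a_1$ and $a'$ of order $\|\xi(0)\|$. The derivatives of $P_i$ are bounded and vanish for large $t$. Thus velocities, inputs and impulses also satisfy (15), and we have a plan.

Letting $\kappa\uparrow\bar\kappa(\mu)$ in Lemma 2 gives $\vartheta_a\le\ln\mu/(\bar\kappa(\mu)-\lambda)$ for $\lambda<\bar\kappa(\mu)$. If $\lambda<\bar\kappa(1)$, apply this bound with $\mu'\in(1,\mu)$ and let $\mu'\downarrow1$ to obtain $\vartheta_a=0$. ∎

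### E. Proof of Theorem 3

Put $S=\mu+1/\mu>2$ and $\kappa=\underline\kappa(\mu)$, so that $4(1+\sqrt2)\kappa^2=S$. We construct a plan without impulses by modifying the weighted Gramian feedback usually attributed to Bass.

For one scalar component, let $\zeta=(y,\dot y,L\eta,L\dot\eta)$. Then $\dot\zeta=A\zeta+dv'$, where $A$ is the upper shift matrix, $d=(0,0,0,1)^\top$ and $v'=Lv_\eta$. Apart from the perturbation, entering regime $i$ multiplies $\zeta$ by $I+\varsigma_iJ$, where $J=A^2$ and $J^2=0$.

*Step 1: A Gramian.* The positive definite matrix

$$X_0=\int_0^\infty e^{-2\kappa t}e^{-At}dd^\top e^{-A^\top t}dt$$

satisfies $(A+\kappa I)X_0+X_0(A+\kappa I)^\top=dd^\top$. For $a\in\mathbb R^4$, let $Q(t)=a^\top e^{-At}d$, a polynomial of degree at most three. Then

$$a^\top X_0a=\int_0^\infty e^{-2\kappa t}Q^2dt,\qquad a^\top JX_0J^\top a=\int_0^\infty e^{-2\kappa t}\ddot Q^2dt.$$

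The Laguerre polynomials $\mathcal L_k(2\kappa t)$ are orthogonal with equal norms for this weight. They satisfy $\mathcal L_2''=\mathcal L_0$ and $\mathcal L_3''=2\mathcal L_0+\mathcal L_1$. The matrix $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ has norm $1+\sqrt2$, so $JX_0J^\top\le S^2X_0$.

Put $\varrho=2/S^2$ and $X=X_0-\varrho^2JX_0J^\top$. Then

$$0<(1-4/S^2)X_0\le X\le X_0. \tag{19}$$

Let $d_i=(I-\varsigma_i\varrho J)d$. Since $J$ commutes with $A$,

$$(A+\kappa I)X+X(A+\kappa I)^\top=\tfrac12(d_1d_2^\top+d_2d_1^\top). \tag{20}$$

*Step 2: Between switches.* In regime $i$, set $\tilde\zeta=(I-\varsigma_i\varrho J)\zeta$, so that $\dot{\tilde\zeta}=A\tilde\zeta+d_iv'$. Use the feedback

$$v'=-\tfrac12d_j^\top X^{-1}\tilde\zeta.$$

By (20), $V=\tilde\zeta^\top X^{-1}\tilde\zeta$ satisfies $\dot V=-2\kappa V$.

*Step 3: At switches.* Entering regime $i$ multiplies $\tilde\zeta$ by $I+U$, where $U=\varsigma_i(1-2\varrho)J$. By (19),

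$$UXU^\top\le(1-4/S^2)^2S^2X_0\le(S^2-4)X.$$

In the norm $\sqrt V$, the operator $U$ therefore has norm at most $\sqrt{S^2-4}=\mu-1/\mu$. Since $U^2=0$, splitting a vector into components in $\ker U$ and its orthogonal complement gives

$$\|I+U\|\le\left\|\begin{pmatrix}1&\mu-1/\mu\\0&1\end{pmatrix}\right\|=\mu.$$

Hence (17) applies to $a_k=e^{\kappa t_k}\sqrt{V(t_k)}$, and we have a $(\mu,\kappa)$-plan without impulses. Lemma 2 gives the stated upper bound. Applying it with $\mu'\downarrow1$ gives $\vartheta_u=0$ for $\lambda<\underline\kappa(1)$.

*Step 4: Comparison.* For $\mu\ge1$ and $k=F^{-1}(\mu)$,

$$k^4-1=\mu^2+(k^4-1)\big(1-\tanh(\pi k/2)\big)\le\mu^2+2k^4e^{-\pi k}\le\mu^2+1.$$

Thus $k^2<\mu+1/\mu$, and

$$\bar\kappa(\mu)<2\sqrt{1+\sqrt2}\;\underline\kappa(\mu)<3.11\,\underline\kappa(\mu).$$

If $3.11\lambda\le\bar\kappa(1)$, then $\lambda<\underline\kappa(1)$ and $\vartheta_u=0$. Otherwise, the right inequality in (7) follows from the upper bound above and Theorem 2. The left inequality holds by definition. ∎

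### F. Proof of Theorem 4

In either case there is a matrix $D$ with $GD=LI$. Put $\tilde\beta=\beta+D\eta$, so that $L\eta+G\beta=G\tilde\beta$.

Fix any $\kappa>0$. Control $(y,\eta)$ by one linear feedback with poles to the left of $-\kappa$. Choose $v_\beta$ so that $\tilde\beta$ has double poles at $-\kappa-1$. The jumps of $(y,\dot y)$ in (16) are then $O(e^{-\kappa t_k}\|\xi(0)\|)$. By superposition, $(y,\eta,\beta)$ and their derivatives are

$$O\big((1+N(t))e^{-\kappa t}\|\xi(0)\|\big),$$

which implies (15) for every $\mu>1$. The vertical channel is treated as in Appendix C. Thus a plan without impulses exists for every $\mu>1$ and every $\kappa>0$, and Lemma 2 completes the proof. ∎
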